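\documentclass[a4paper,10pt]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{Power coupling conditions for the Telegrapher's equations:\\ stability of powerflow solutions with and without a common clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We impose the data of a powerflow problem as causal, local coupling conditions for the Telegrapher's equations on a network of lossy lines. For three-phase lines we give one smooth nodal law under which every powerflow solution with nonsingular Jacobian is locally exponentially stable. The law uses a common clock and a lower bound for the line damping, but no other information on the network. It has a global Lyapunov function, and its constants do not depend on the size or the topology of the network. For a single circuit, a sampled law stabilizes all solutions whose Jacobian obeys a given lower bound, and a randomized variant converges almost surely to a powerflow solution from every initial state, provided that one exists. Conversely, we consider smooth finite-dimensional constant-power laws without a clock and with non-expansive direct feedthrough. We construct a family of networks with three identical loads such that every law of this kind fails, on some member, to make the symmetric high-voltage state linearly asymptotically stable.
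\end{abstract}

\section{Introduction}
\label{sec:intro}

Electric transmission networks are described on two levels. The powerflow equations are algebraic. They determine sinusoidal steady states from the real power and either the reactive power or the voltage magnitude at the nodes. The Telegrapher's equations are hyperbolic balance laws for the voltage and current along the lines. Fokken and G\"ottlich \cite{FG21} relate the two models. They show that, if sinusoidal voltages and currents are prescribed at the nodes, all solutions of the Telegrapher's equations approach the time-harmonic one exponentially, see also \cite{EK18}. These linear conditions are not the data of a powerflow problem, however. To write them down one has to solve that problem first. How to carry the power conditions themselves over to the PDE is left open in \cite[Section~3.1]{FG21}. This leads to the question of the present work: can powerflow solutions be stable solutions of the Telegrapher's equations if each node knows only its own power data and measures only its own voltage and current?

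The available stability results for local nodal laws restrict the network or the operating point. Gro\ss{} et al.\ \cite{GCBD19} prove almost global stability of dispatchable virtual oscillator control with lumped dynamic lines. They assume a uniform ratio $R/L$, set-points taken from a known powerflow solution, and a bound on the loading in terms of the connectivity of the graph. Recent decentralized certificates \cite{HL26,Hua+26,Wan+26} cover wide classes of devices and give sufficient conditions for small-signal stability. The gradient-based law of \cite{GI26} uses line parameters and measurements from neighboring nodes. In \cite{DC26} a gradient for tuning Volt/VAR gains is obtained without model or communication, for a linear network model.

We show that the answer depends on whether the nodes share a clock. Let $\delta>0$ be a lower bound for $R/L$ and $G/C$ on all lines, and let $\sigma$ be the smallest singular value of the normalized powerflow Jacobian at a solution.
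\begin{itemize}
\item For three-phase lines and a common clock there is one smooth local law, depending on the network only through $\delta$, under which \emph{every} solution with $\sigma>0$ is locally exponentially stable. The rate is at least an absolute constant times $\delta\sigma^2$. There is no condition on the topology, the loading, the phase angles or the ratios between different lines (Theorem~\ref{thm:smooth}).
\item For a single circuit, which is the model of \cite{FG21}, a sampled law with a common clock stabilizes all solutions with $\sigma\geq\sigma_0$, for any given $\sigma_0>0$. A randomized variant needs neither $\delta$ nor $\sigma_0$. Whenever the powerflow equations are solvable, it leads almost surely to a solution from every initial state of finite energy (Theorem~\ref{thm:single}).
\item Without a clock, such a network-independent law does not exist among the smooth finite-dimensional laws specified in Section~\ref{sec:noclock}. This remains true if one only asks for linear asymptotic stability of high-voltage solutions with $\sigma\geq\sigma_0$, for a suitable $\sigma_0$ independent of the law, on networks with three identical loads and uniform $R/L$ (Theorem~\ref{thm:noclock}).
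\end{itemize}

The positive results rest on reciprocity, which lets the network apply the transpose of its own Jacobian. This is the adjoint network idea of Director and Rohrer \cite{DR69}, which has been used in optics to measure gradients in situ \cite{HMSF18}. We combine it with the energy estimate of \cite{FG21} in a composite Lyapunov function of the type familiar from singular perturbations, cf.\ \cite{GCBD19}. Random restarts by dissatisfied agents are borrowed from learning in games \cite{FY06}. The negative result is in the spirit of the impossibility theorems for uncoupled game dynamics \cite{HM03,TS23}, but its mechanism is different. It is also different from the classical link between instability and a sign change of the Jacobian determinant \cite{VSIT75,SP90}, since no sign change occurs on a high-voltage branch.

Section~\ref{sec:structure} collects the properties of the linear network and of the power mismatch. The smooth law is analyzed in Section~\ref{sec:smooth} and the sampled laws in Section~\ref{sec:single}. Section~\ref{sec:noclock} treats laws without a clock.

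\section{Solution structure of the network equations}
\label{sec:structure}

We consider a finite graph with edge set $\mathscr E$ and without isolated nodes. Parallel edges are allowed. Each edge is an interval $[0,\ell_e]$ with constants $R_e,L_e,G_e,C_e>0$, on which $u=(v,i)$ solves
\begin{equation}
  \tag{TE}\label{TE}
  \partial_x v=-R_e i-L_e\partial_t i,\qquad \partial_x i=-G_e v-C_e\partial_t v .
\end{equation}
The state space is $L^2$ with the energy norm $\|u\|^2=\sum_e\int_0^{\ell_e}C_e|v|^2+L_e|i|^2$. We write $j$ for the imaginary unit and fix a frequency $\omega>0$, the period $T=2\pi/\omega$ and a number $0<\delta\leq\omega$. A \emph{$\delta$-network} is one with $R_e/L_e\geq\delta$ and $G_e/C_e\geq\delta$ for all $e$. Every network is a $\delta$-network for some $\delta$.

The voltage is continuous at every node $k$. Its value there is $v_k$, and $i_k$ is the net current flowing from $k$ into the lines. Both are measured per unit. There are three kinds of nodes. A \emph{slack bus} $g$ prescribes $v_g=\Re(\hat V_ge^{j\omega t})$ and a \emph{junction} prescribes $i_k=0$. At the remaining $N\geq1$ \emph{power nodes} we use the wave variables
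\begin{equation*}
  a_k=\tfrac12(v_k+i_k),\qquad b_k=\tfrac12(v_k-i_k),\qquad v_ki_k=a_k^2-b_k^2 .
\end{equation*}
A local coupling law sets $a_k$ from the history of $b_k$. Physically this is a controlled voltage source $2a_k$ behind a unit resistance. Capital letters denote phasors, so that for example $a_k=\Re(A_ke^{j\omega t})$. We regard $\bC^N$ as a real Euclidean space with scalar product $\Re\sum_kX_k\overline{Y_k}$.

\begin{lemma}
  \label{lem:harmonic}
  On a $\delta$-network there is, for every $X\in\bC^N$, a unique time-harmonic solution $\Re(\cU(X)e^{j\omega t})$ with $A=X$. It and its outgoing phasors $B=\cB(X)$ have the form
  \begin{equation*}
    \cU(X)=UX+\cU(0),\qquad \cB(X)=\Sigma X+\cB(0)
  \end{equation*}
  with complex linear maps $U$ and $\Sigma$. They satisfy $\|UX\|\leq\delta^{-1/2}|X|$, $\|\Sigma\|<1$ and $\Sigma^T=\Sigma$.
\end{lemma}
\begin{proof}
  Let the slack voltages be zero. On each line $V_x=-(R+j\omega L)I$ and $I_x=-(G+j\omega C)V$. Integrating $\Re(V\bar I)_x$ over all lines gives
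  \begin{equation}
    \label{eq:balance}
    |A|^2-|B|^2=\Re\sum_kV_k\bar I_k=\sum_e\int_0^{\ell_e}R_e|I|^2+G_e|V|^2\geq\delta\|(V,I)\|^2 .
  \end{equation}
  The node conditions are $2|\mathscr E|$ linear equations for $2|\mathscr E|$ constants of integration. By \eqref{eq:balance} this system has trivial kernel, so it is uniquely solvable for all data. The two norm bounds also follow from \eqref{eq:balance}. For two solutions $(V,I)$ and $(V',I')$ with zero slack voltages, $VI'-V'I$ is constant on each line. Hence $0=\sum_k(V_kI_k'-V_k'I_k)=2\sum_k(B_kA_k'-A_kB_k')$, which is the symmetry of $\Sigma$.
\end{proof}

\begin{lemma}
  \label{lem:transient}
  Let $a=\Re(X(t)e^{j\omega t})$ with $X\in H^1_{\mathrm{loc}}$. For every initial state in $L^2$ there is a unique mild solution $u$. The transients $\zeta=u-\Re(\cU(X)e^{j\omega t})$ and $\beta=b-\Re(\cB(X)e^{j\omega t})\in L^2_{\mathrm{loc}}$ satisfy
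  \begin{equation}
    \label{eq:energy}
    \frac{d}{dt}\|\zeta\|^2\leq-2|\beta|^2-2\delta\|\zeta\|^2+2\delta^{-1/2}\|\zeta\|\,|\dot X| .
  \end{equation}
\end{lemma}
\begin{proof}
  The transient solves $\dot\zeta=\mathcal A\zeta-\Re(U\dot Xe^{j\omega t})$, where $\mathcal A$ is the operator of \eqref{TE} on $H^1$ with homogeneous node conditions. Integration by parts gives $\langle\mathcal A\zeta,\zeta\rangle\leq-|\beta|^2-\delta\|\zeta\|^2$. Solving $(1-\mathcal A)\zeta=F$ again reduces to a square linear system with trivial kernel. So $\mathcal A$ generates a contraction semigroup by the Lumer--Phillips theorem. The energy identity holds for classical solutions. By density it extends, together with the trace $\beta$, to mild solutions, and it implies \eqref{eq:energy}.
\end{proof}

\subsection{The power mismatch}

A power node is a \emph{PQ node}, which prescribes $S_k=V_k\bar I_k$, or a \emph{PV node}, which prescribes $\Re(V_k\bar I_k)$ and $|V_k|$. In terms of $w=(A_k,B_k)\in\bC^2$ we have
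\begin{equation*}
  \Re(V_k\bar I_k)=|A_k|^2-|B_k|^2,\qquad \Im(V_k\bar I_k)=2\Im(B_k\bar A_k),\qquad \tfrac12|V_k|^2=\tfrac12|A_k+B_k|^2 .
\end{equation*}
So each power node imposes two conditions $q_{k,l}(w)=c_{k,l}$, $l=1,2$, with real quadratic forms satisfying $|q_{k,l}(w)|\leq|w|^2$. The first one is always the real power. We define the local mismatch by
\begin{equation*}
  r_{k,l}(w)=\frac{q_{k,l}(w)-c_{k,l}}{n_k(w)},\qquad n_k(w)=\big(1+|c_{k,1}|+|c_{k,2}|+|w|^2\big)^{1/2},\qquad \varphi_k=\tfrac12\big(r_{k,1}^2+r_{k,2}^2\big),
\end{equation*}
and put $\varphi(A,B)=\sum_k\varphi_k(A_k,B_k)$. For the whole network let
\begin{equation*}
  \mathbf r(X)=r(X,\cB(X))\in\bR^{2N},\qquad \Phi(X)=\varphi(X,\cB(X))=\tfrac12|\mathbf r(X)|^2 .
\end{equation*}
The \emph{powerflow solutions} are the zeros $X_*$ of $\Phi$. Let $\sigma$ be the smallest singular value of $D\mathbf r(X_*)$. We call $X_*$ \emph{regular} if $\sigma>0$. The map $X\mapsto V=X+\cB(X)$ is an affine bijection because $\|\Sigma\|<1$. Regularity therefore just means that the usual powerflow Jacobian, in Cartesian voltages, is nonsingular.

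Throughout, $c$ and $K$ denote positive constants that may change from line to line.

\begin{lemma}
  \label{lem:mismatch}
  The mismatch has the following properties.
  \begin{enumerate}[label=(\alph*)]
  \item $\|Dr\|\leq\sqrt{18}$ and $\|D^2\varphi\|\leq\Lambda:=34$. Hence $\|D\mathbf r\|\leq6$ and $\|D^2\Phi\|\leq2\Lambda$.
  \item $c|X|^2-K\leq\Phi(X)\leq K(1+|X|^2)$, with constants depending on the network.
  \item There is an absolute constant $c_0>0$ such that, for regular $X_*$ and $|X-X_*|\leq c_0\sigma$,
    \begin{equation*}
      |\nabla\Phi(X)|^2\geq\sigma^2\Phi(X),\qquad \tfrac14\sigma^2|X-X_*|^2\leq\Phi(X)\leq18|X-X_*|^2 .
    \end{equation*}
  \item There are $\Phi_0\in(0,1]$, $\theta\in[\frac12,1)$ and $K$, depending on the network, with $\Phi^\theta\leq K|\nabla\Phi|$ on $\{\Phi\leq\Phi_0\}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We drop the indices. The numerator of $r$ and its first two derivatives are bounded by $n^2$, $2n$ and $2$. For $1/n$ the corresponding bounds are $n^{-1}$, $n^{-2}$ and $2n^{-3}$. Thus $|r|\leq n$, $|\nabla r|\leq3$ and $\|D^2r\|\leq8/n$, and the Hessian of $r^2/2$ is bounded by $17$. Different nodes involve different variables, and $X\mapsto(X,\Sigma X)$ has norm at most $\sqrt2$. This gives (a).

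  The same bounds show that $D\mathbf r$ is Lipschitz continuous with an absolute constant. Choose $c_0$ such that $\|D\mathbf r(X)-D\mathbf r(X_*)\|\leq\sigma/4$ on the ball in (c). There $|\nabla\Phi|\geq\frac34\sigma|\mathbf r|$ and $\frac34\sigma|X-X_*|\leq|\mathbf r|\leq6|X-X_*|$, which proves (c).

  The upper bound in (b) follows from (a). For the lower bound we add the real power conditions:
  \begin{equation*}
    |X|^2-|\cB(X)|^2-\sum_kc_{k,1}=\sum_kn_kr_{k,1}\leq K(1+|X|)\,|\mathbf r(X)| .
  \end{equation*}
  The left side is at least $c|X|^2-K$ because $\|\Sigma\|<1$.

  Finally, $\Phi$ is real analytic. By the \L{}ojasiewicz inequality \cite{Loj65}, every point $Y$ has a neighborhood on which
  \begin{equation}
    \label{eq:loj}
    |\Phi(X)-\Phi(Y)|^\theta\leq K|\nabla\Phi(X)|
  \end{equation}
  for some $\theta\in[\frac12,1)$ and $K$. By (b), finitely many such neighborhoods of zeros cover a small sublevel set of $\Phi$. This proves (d).
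\end{proof}

The gradient of $\Phi$ involves the whole network, but it can be read off from two measurements. For $X,B^1,B^2\in\bC^N$ let
\begin{equation}
  \label{eq:WGamma}
  W=\overline{\nabla_B\varphi(X,B^1)},\qquad \Gamma=\nabla_A\varphi(X,B^1)+\overline{B^2-B^1}.
\end{equation}
The components $W_k$ and $\Gamma_k$ depend only on $X_k,B^1_k,B^2_k$ and the data of node $k$.

\begin{lemma}
  \label{lem:gradient}
  There holds $|\Gamma-\nabla\Phi(X)|\leq\frac52\Lambda\,|B^1-\cB(X)|+|B^2-\cB(X+W)|$.
\end{lemma}
\begin{proof}
  Call the two differences on the right $e^1$ and $e^2$. Then $B^2-B^1=\Sigma W+e^2-e^1$. By symmetry $\overline\Sigma$ is the adjoint $\Sigma^*$, so that
  \begin{equation*}
    \Gamma=(\nabla_A\varphi+\Sigma^*\nabla_B\varphi)(X,B^1)+\overline{e^2-e^1}.
  \end{equation*}
  With $\cB(X)$ in place of $B^1$, the first term is $\nabla\Phi(X)$. The error is therefore at most $(\sqrt2\Lambda+1)|e^1|+|e^2|$.
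\end{proof}

\section{From powerflow equations back to Telegrapher's equations}
\label{sec:smooth}

On symmetric three-phase lines the two Clarke components of voltage and current solve two identical uncoupled copies of \eqref{TE}. In a balanced state the second copy lags the first by a quarter period. Accordingly, our three-phase model consists of two copies $u^1,u^2$ of the network, called \emph{circuits}, with carriers
\begin{equation*}
  E_1(t)=e^{j\omega t},\qquad E_2(t)=-je^{j\omega t}
\end{equation*}
and slack voltages $\Re(\hat V_gE_m)$, $m=1,2$. Having a \emph{common clock} means that all nodes know the carriers.

Every power node carries three complex states $X_k,B^1_k,B^2_k$. With $W$ and $\Gamma$ from \eqref{eq:WGamma} and $\eps=10^{-4}$, we impose the power coupling conditions
\begin{equation}
  \tag{PC}\label{PC}
  \begin{aligned}
    a^1&=\Re(XE_1),& a^2&=\Re\big((X+W)E_2\big),\\
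    \dot B^m&=\delta\,\overline{E_m}\,\big(b^m-\Re(B^mE_m)\big),\qquad& \dot X&=-\eps\delta\,\Gamma .
  \end{aligned}
\end{equation}
The equation for $B^m$ is a standard resonant filter that extracts the phasor of $b^m$. A powerflow solution $X_*$ gives the balanced sinusoidal solution
\begin{equation*}
  X=X_*,\qquad B^1=B^2=\cB(X_*),\qquad W=0,\qquad u_*^m=\Re(\cU(X_*)E_m),
\end{equation*}
which meets all power data exactly. We measure the distance $d$ to it by
\begin{equation*}
  d^2=|X-X_*|^2+\sum_{m=1}^2\Big(|B^m-\cB(X_*)|^2+\delta\|u^m-u^m_*\|^2\Big).
\end{equation*}

\begin{thm}
  \label{thm:smooth}
  Consider \eqref{TE} and \eqref{PC} on two circuits of an arbitrary $\delta$-network, with arbitrary PQ, PV and slack data.
  \begin{enumerate}[label=(\roman*)]
  \item For all initial data with $u^1,u^2\in L^2$ there is a unique global solution. As $t\to\infty$, $X(t)$ converges to a critical point of $\Phi$, and both circuits approach time-harmonic solutions in $L^2$.
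  \item Every regular powerflow solution is locally exponentially stable. More precisely, there are absolute constants $c,K$ such that $d(0)\leq c\sigma^2$ implies
    \begin{equation*}
      d(t)\leq K\sigma^{-1}e^{-\eps\delta\sigma^2t/4}\,d(0)\qquad\text{for all }t\geq0 .
    \end{equation*}
    The linearized problem satisfies this estimate for all initial data.
  \end{enumerate}
\end{thm}

We first estimate how well one circuit and its filter follow a moving phasor.

\begin{lemma}
  \label{lem:tracking}
  In the setting of Lemma~\ref{lem:transient} let $\dot B=\delta e^{-j\omega t}(b-\Re(Be^{j\omega t}))$. Write $e=(B-\cB(X))e^{j\omega t}=e_1+je_2$ with $e_1,e_2\in\bR^N$, and set
  \begin{equation*}
    \cT=|e|^2+\frac{\delta}{\omega}\,e_1\cdot e_2+4\delta\|\zeta\|^2,\qquad D=\cT+4|\beta|^2 .
  \end{equation*}
  Then
  \begin{equation*}
    \dot\cT\leq-\frac\delta2D+\frac{10}{\delta}|\dot X|^2,\qquad |e|^2\leq2\cT,\qquad |\dot B|^2\leq4\delta^2D .
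  \end{equation*}
\end{lemma}
\begin{proof}
  The form $q(e)=|e|^2+\frac\delta\omega e_1\cdot e_2$ lies between $\frac12|e|^2$ and $\frac32|e|^2$, since $\delta\leq\omega$. Together with $|\dot B|=\delta|\beta-e_1|$ this gives the last two claims. The error solves
  \begin{equation*}
    \dot e=j\omega e-\delta e_1+F,\qquad F=\delta\beta-\Sigma\dot Xe^{j\omega t}.
  \end{equation*}
  For $F=0$ we have $\dot e_1=-\omega e_2-\delta e_1$ and $\dot e_2=\omega e_1$, which gives $\dot q=-\delta q$. In general, Young's inequality yields
  \begin{equation*}
    \dot q\leq-\frac\delta2q+\frac2\delta q(F)\leq-\frac\delta2q+6\delta|\beta|^2+\frac6\delta|\dot X|^2 .
  \end{equation*}
  From \eqref{eq:energy} we get $\frac{d}{dt}\|\zeta\|^2\leq-2|\beta|^2-\delta\|\zeta\|^2+\delta^{-2}|\dot X|^2$. Adding $4\delta$ times this inequality proves the first claim.
\end{proof}

After a time shift the lemma also applies to the second circuit, with $X+W$ in place of $X$. We write $\cT_m$ and $D_m$ for the quantities of circuit $m$. Our Lyapunov function is
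\begin{equation*}
  \cL=\Phi(X)+\eps\big(3000\Lambda^2\,\cT_1+8\,\cT_2\big).
\end{equation*}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
  \emph{Local existence.} Let $t_0\leq1$ and equip $H^1(0,t_0)$ with the norm $|X(0)|+\|\dot X\|_{L^2}$. A given $X\in H^1$ determines successively $b^1\in L^2$, then $B^1,W\in H^1$, then $b^2\in L^2$, $B^2\in H^1$ and $\Gamma\in C^0$. By Lemma~\ref{lem:transient} and the smoothness of $\varphi$, these maps are Lipschitz continuous on bounded sets, uniformly in $t_0$. Since $\|\Gamma\|_{L^2}\leq\sqrt{t_0}\|\Gamma\|_\infty$, the map $X\mapsto X(0)-\eps\delta\int_0^t\Gamma$ is a contraction on the unit ball around the constant $X(0)$ if $t_0$ is small. The time $t_0$ depends only on a bound for the initial state.

  \emph{Decay of $\cL$.} Lemmas~\ref{lem:gradient} and~\ref{lem:tracking} give
  \begin{equation}
    \label{eq:graderror}
    |\Gamma-\nabla\Phi|^2\leq25\Lambda^2\cT_1+4\cT_2 .
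  \end{equation}
  Moreover $|\dot W|^2\leq\Lambda^2(|\dot X|^2+|\dot B^1|^2)$, so that $|\dot X+\dot W|^2\leq4\Lambda^2|\dot X|^2+8\Lambda^2\delta^2D_1$. We insert $\dot X=-\eps\delta\Gamma$ and use $2\langle\nabla\Phi,\Gamma\rangle=|\nabla\Phi|^2+|\Gamma|^2-|\Gamma-\nabla\Phi|^2$ to find
  \begin{align*}
    \dot\Phi/(\eps\delta)&\leq-\tfrac12|\nabla\Phi|^2-\tfrac12|\Gamma|^2+\tfrac{25}2\Lambda^2D_1+2D_2,\\
    \dot\cT_1/\delta&\leq-\tfrac12D_1+10\eps^2|\Gamma|^2,\\
    \dot\cT_2/\delta&\leq-\tfrac12D_2+40\Lambda^2\eps^2|\Gamma|^2+80\Lambda^2D_1 .
  \end{align*}
  Add these with the weights $1$, $3000\Lambda^2$ and $8$. The coefficient of $|\Gamma|^2$ is $30320\Lambda^2\eps^2-\frac12<0$. That of $D_1$ is below $-750\Lambda^2$ and that of $D_2$ is $-2$. Therefore
  \begin{equation}
    \label{eq:lyapunov}
    \dot\cL\leq-\frac{\eps\delta}2|\nabla\Phi(X)|^2-\frac\delta4\big(\cL-\Phi(X)\big).
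  \end{equation}
  By Lemma~\ref{lem:mismatch}(b), a bound on $\cL$ bounds the whole state. So the solution is global and bounded.

  \emph{Convergence.} Let $\cL_\infty=\lim\cL(t)$ and $H^2=|\nabla\Phi|^2+\cL-\Phi$. By \eqref{eq:lyapunov} and \eqref{eq:graderror} we have $\dot\cL\leq-cH^2$ and $|\dot X|\leq KH$. Choose $t_n\to\infty$ with $H(t_n)\to0$ and $X(t_n)\to Y$. Then $\nabla\Phi(Y)=0$ and $\Phi(Y)=\cL_\infty$. If $\cL$ reaches $\cL_\infty$ in finite time, then $H=0$ afterwards and $X$ is constant. Otherwise we use \eqref{eq:loj}. While $X$ is near $Y$, it gives $(\cL-\cL_\infty)^\theta\leq KH$, because $\theta\geq\frac12$ and $\cL-\Phi$ is bounded. Hence
  \begin{equation*}
    -\frac d{dt}(\cL-\cL_\infty)^{1-\theta}\geq cH\geq c|\dot X| .
  \end{equation*}
  The length of the path of $X$ from $t_n$ until it leaves that neighborhood thus tends to zero with $n$. So it eventually never leaves, and $X(t)\to Y$. It follows that $\cL-\Phi\to0$, that is $\cT_1,\cT_2\to0$. Then $B^1$ and $W$ converge as well, which proves (i).

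  \emph{Exponential stability.} Since $\nabla\varphi$ vanishes at $(X_*,\cB(X_*))$, we have $|W|\leq\Lambda(|X-X_*|+|B^1-\cB(X_*)|)$. By Lemma~\ref{lem:harmonic}, $d^2$ is therefore equivalent to $|X-X_*|^2+\cT_1+\cT_2$ with absolute constants. As long as $|X-X_*|\leq c_0\sigma$, Lemma~\ref{lem:mismatch}(c), the bound $\sigma\leq6$ and \eqref{eq:lyapunov} give
  \begin{equation*}
    c\sigma^2d^2\leq\cL\leq Kd^2,\qquad \dot\cL\leq-\tfrac12\eps\delta\sigma^2\cL .
  \end{equation*}
  This implies the estimate in (ii), which keeps $X$ inside the ball if $d(0)\leq c\sigma^2$ with $c$ small. The linearized problem is \eqref{PC} with $r$ replaced by its first order Taylor polynomial at $(X_*,\cB(X_*))$. For it the same inequalities hold without restriction on $X$.
\end{proof}

\begin{remark}
  The gain $\eps\delta$ does not depend on $\sigma$. The same law is therefore stable arbitrarily close to a saddle-node point of the powerflow equations, on both branches. The limit in (i) need not be a powerflow solution, because $\Phi$ can have other critical points. The restarts in the next section deal with these.
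\end{remark}

\section{Power coupling conditions on a single circuit}
\label{sec:single}

With only one circuit we take the two measurements one after the other. Time is divided into \emph{slots}, which are the same for all nodes. In a slot of length $\tau\geq T$ the nodes apply $a=\Re(Ae^{j\omega t})$ with constant $A$. They \emph{measure} $B=\frac2T\int be^{-j\omega t}\,dt$, where the integral extends over the last period of the slot.

A \emph{descent step} consists of two slots. In the first, $A=X$ and $B^1$ is measured. In the second, $A=X+W$ and $B^2$ is measured. Then $X$ is replaced by
\begin{equation*}
  X^+=X-h\Gamma,\qquad h=\frac1{2\Lambda},
\end{equation*}
with $W$ and $\Gamma$ from \eqref{eq:WGamma}. The \emph{periodic law} repeats descent steps with a fixed slot length $\tau$.

In the \emph{randomized law} the $m$th slot has length $(m+1)T$. The slots are grouped into epochs $n=3,4,\dots$. Epoch $n$ consists of $n$ \emph{polling slots} with $A=X$, followed by $n^2$ descent steps. All nodes start the epoch inactive, and the polling rules are as follows.
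\begin{itemize}
\item After the first polling slot, node $k$ becomes active if $\varphi_k(X_k,B_k)>1/n$.
\item After a later polling slot, it becomes active if $B_k$ differs by more than $n^{-1/2}$ from the value measured in the first one.
\item After each polling slot, every node that is active by then draws a new $X_k$, independently and uniformly from the disc $|X_k|\leq\log n$.
\end{itemize}
Apart from the clock, this law uses only the node's own data and measurements.

\begin{thm}
  \label{thm:single}
  Consider one circuit of an arbitrary $\delta$-network, with arbitrary PQ, PV and slack data. For a powerflow solution $X_*$ let $d=|X-X_*|+\sqrt\delta\,\|u-\Re(\cU(X_*)e^{j\omega t})\|$.
  \begin{enumerate}[label=(\roman*)]
  \item There are absolute constants $c,K$ with the following property. Let $0<\sigma_0\leq1$ and $\tau\geq T+\delta^{-1}\log\big(K\omega/(\delta\sigma_0^2)\big)$. Under the periodic law, every solution with $\sigma\geq\sigma_0$ satisfies
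    \begin{equation*}
      d(t)\leq K\sigma^{-1}e^{-c\sigma^2t/\tau}d(0)\qquad\text{whenever }d(0)\leq c\sigma^2 .
    \end{equation*}
  \item Suppose that the powerflow equations have a solution, regular or not. Under the randomized law, for every initial state with $u\in L^2$, there is almost surely a powerflow solution with $d(t)\to0$.
  \end{enumerate}
\end{thm}

\begin{proof}
  \emph{One step.} Let $z=\sqrt\delta\|\zeta\|$ at the start of a slot and $\eta=\sqrt{\omega/\delta}\,e^{-\delta(\tau-T)}$. By \eqref{eq:energy}, $\|\zeta\|$ decays at rate $\delta$ during the slot. The integral of $|\beta|^2$ over the last period is at most half the value of $\|\zeta\|^2$ at the start of that period. If the next slot has phasor $A'$ and starts with $z'$, we get
  \begin{equation}
    \label{eq:slot}
    |B-\cB(A)|\leq\eta z,\qquad z'\leq\eta z+|A'-A| .
  \end{equation}
  Consider a descent step starting from $(X,z)$, and let $\eta\leq1$ be a bound for both of its slots. Lemma~\ref{lem:mismatch}(a) gives $|W|\leq K(\sqrt\Phi+\eta z)$. Let $z^+$ be the value at the start of the following slot, which has phasor $X^+$. From \eqref{eq:slot} and Lemma~\ref{lem:gradient} we obtain, with absolute constants,
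  \begin{equation}
    \label{eq:step}
    |\Gamma-\nabla\Phi|\leq K\eta(\sqrt\Phi+z),\qquad |W|+|X^+-X|+z^+\leq K(\sqrt\Phi+\eta z).
  \end{equation}
  Since $\|D^2\Phi\|\leq1/h$, we also have
  \begin{equation}
    \label{eq:descent}
    \Phi(X^+)\leq\Phi-h\langle\nabla\Phi,\Gamma\rangle+\frac h2|\Gamma|^2=\Phi-\frac h2|\nabla\Phi|^2+\frac h2|\Gamma-\nabla\Phi|^2 .
  \end{equation}
  Hence $M=\Phi+\eta z^2$ satisfies, with an absolute constant $K_1\geq1$,
  \begin{equation}
    \label{eq:M}
    M^+\leq\Phi-\frac h2|\nabla\Phi|^2+K_1\eta M .
  \end{equation}

  \emph{Proof of (i).} The condition on $\tau$ ensures $\eta\leq h\sigma_0^2/(4K_1)$. If $|X-X_*|\leq c_0\sigma$, then Lemma~\ref{lem:mismatch}(c) and \eqref{eq:M} give $M^+\leq(1-h\sigma^2/4)M$. By \eqref{eq:step}, also $|X^+-X_*|+|W|+z^+\leq K\sqrt M/\sigma$. Initially $M\leq Kd(0)^2$. If $d(0)\leq c\sigma^2$, induction shows that all iterates stay in the ball, and the estimate follows.

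  \emph{Proof of (ii).} From now on constants may depend on the network and the initial state, but not on the random draws. We consider epochs $n\geq n_0$, where $n_0$ is a large constant. As the draws are bounded, so is the state at the start of epoch $n_0$.

  The value $\eta_m$ of slot $m$ decreases geometrically. By \eqref{eq:M}, $M$ grows at most by a constant factor over all descent steps of an epoch. By Lemma~\ref{lem:mismatch}(b), \eqref{eq:slot} and \eqref{eq:step}, the quantity $\log n+|A|+z$ therefore grows at most by a constant factor per epoch. So it is bounded by $K^n$ in epoch $n$. The slots of this epoch have $m\geq cn^3$. Consequently there is $q<1$ such that, in slot $m$, the term $\eta_mz$, the measurement error and $|\Gamma-\nabla\Phi|$ are all at most $Kq^m$.

  Call an epoch \emph{successful} if $\Phi(X)<\Phi_0/2$ when its polling ends. We first show that one success implies convergence. For a descent step starting in slot $m$ put $\Psi=\Phi(X)+K'q^{2m}$. For $K'$ large, \eqref{eq:descent} gives $\Psi-\Psi^+\geq c(|\nabla\Phi|+q^m)^2$. After a success, and as long as no node draws again, we thus have $\Psi\leq\Phi_0$. Lemma~\ref{lem:mismatch}(d) then gives $\Psi^\theta\leq K(|\nabla\Phi|+q^m)$. Using the concavity of $\Psi\mapsto\Psi^{1-\theta}$ as in \cite{AMA05}, we find
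  \begin{equation}
    \label{eq:Psi}
    \Psi-\Psi^+\geq c\Psi^2,\qquad \Psi^{1-\theta}-(\Psi^+)^{1-\theta}\geq c(|\nabla\Phi|+q^m)\geq c|X^+-X| .
  \end{equation}
  The first inequality yields $\Phi\leq K/n^2$ after the $n^2$ descent steps. So no node is activated in the first polling slot of the next epoch. Since $X$ then stays fixed and the measurement errors are at most $Kq^m$, none is activated later either. The next epoch is again successful, and by induction no node ever draws again. By \eqref{eq:Psi}, $X$ converges to a zero of $\Phi$. Then $W\to0$, and $z\to0$ by \eqref{eq:slot}. Hence $d(t)\to0$.

  It remains to bound the probability of success, conditionally on the past. Join two power nodes $k,l$ if $\Sigma_{kl}\neq0$. Then $\Phi$ is a sum over the components of this graph, and each summand depends only on the $X_k$ of its component. A component without an active node after the first polling slot stays inactive, because its part of $\cB(X)$ does not change. It contributes at most $K/n$ to $\Phi$.

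  In the other components activity spreads. Let $k$ be active, let $\Sigma_{lk}\neq0$, and let $X^0$ be the phasor of the first polling slot. Given all other draws, the event $|\cB_l(X)-\cB_l(X^0)|\leq2n^{-1/2}$ confines the new $X_k$ to a disc of radius $Kn^{-1/2}$. Its probability is at most $K/n$, and outside this event node $l$ is activated. So with probability at least $\frac12$ all nodes of these components are active after $N<n$ polling slots. Their last draws are independent of this event. With probability at least $c(\log n)^{-2N}$ they fall so close to a fixed zero of $\Phi$ that these components contribute less than $\Phi_0/4$.

  Epoch $n$ therefore succeeds with conditional probability at least $c(\log n)^{-2N}$. These numbers are not summable, so almost surely some epoch succeeds.
\end{proof}

\section{Coupling conditions without a clock}
\label{sec:noclock}

The complex conjugations in \eqref{eq:WGamma} do not commute with a shift of time, so our laws make essential use of the clock. The usual load and converter models are time-invariant. We now show that time invariance rules out stability on all networks.

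We allow any number $\nu\geq1$ of circuits. Their carriers $E_1=e^{j\omega t},E_2,\dots,E_\nu$ differ by constant phases. A \emph{clock-free law} is a system
\begin{equation}
  \tag{CF}\label{CF}
  \dot z=f(z,b),\qquad a=g(z,b),\qquad a,b\in\bR^\nu,
\end{equation}
with a state $z$ of any finite dimension, $f,g\in C^1$ and $\|\partial_bg\|\leq1$. The last condition says that the node does not amplify waves instantaneously. It holds for sources behind a resistor, an inductor ($a=b+i(z)$) or a capacitor ($a=v(z)-b$).

We say that the law \emph{realizes the power $S$ near $V\neq0$} if for all $V'$ near $V$ it has a $T$-periodic solution $z(t;V')$, of class $C^1$ in $(t,V')$, with terminal voltages $\Re(V'E_m)$ and currents $\Re(\overline{S/V'}\,E_m)$. Let $\rho=e^{2\pi j/3}$. By time invariance, $z(t+kT/3;V)$ is then a periodic state with voltage $\rho^kV$ and power $S$.

On a network whose power nodes are PQ nodes, a \emph{high-voltage solution with margin $m>1$} is one that lies on a continuous family of regular solutions for the powers $\xi S_k$, $0\leq\xi\leq m$, at $\xi=1$. The family must start from the no-load state, in which all $I_k$ vanish.

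\begin{thm}
  \label{thm:noclock}
  Let $\omega,\delta$ and $V,S\in\bC\setminus\{0\}$ be given. There are $\sigma_0>0$ and a family of $\delta$-networks with the following properties.
  \begin{enumerate}[label=(\roman*)]
  \item Each network has one slack bus, three PQ nodes $k=0,1,2$ with the same power $S$, and junctions. All lines satisfy $R/L=G/C=\delta$.
  \item On each network, $V_k=\rho^kV$ is a high-voltage solution with margin larger than $1/(4\delta T)$ and with $\sigma\geq\sigma_0$.
  \item Let any clock-free law that realizes $S$ near $V$ be used at the three PQ nodes. Then on some network of the family, the linearization at the periodic solution with $z_k(t)=z(t+kT/3;V)$ has a solution that does not tend to zero.
  \end{enumerate}
\end{thm}

The family does not depend on the law, so the law may be tuned to $\delta$, to $\sigma_0$ and to the whole family. Theorems~\ref{thm:smooth} and~\ref{thm:single}(i) each provide one law with a clock that is stable on all its members.

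We use the following standard fact and call a non-invertible operator \emph{singular}.

\begin{lemma}
  \label{lem:fredholm}
  Let $\cK(w,p)$ be Fredholm operators of index zero, continuous in $(w,p)$ and holomorphic in $w$ on a domain in $\bC$. Suppose $\cK(\cdot,p')$ is invertible somewhere. Then its singular points are isolated, and any neighborhood of one of them contains a singular point of $\cK(\cdot,p)$ for all $p$ close to $p'$.
\end{lemma}
\begin{proof}
  Near a given point choose an operator $F$ of finite rank such that $\cK+F$ is invertible. Then $\cK$ is singular exactly where $\det(1-F(\cK+F)^{-1})$ vanishes. Apply the identity theorem and Hurwitz's theorem to this scalar function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noclock}]
  All lines have $LC=1$, $R=\delta L$ and $G=\delta C$. A line of \emph{type $(n,Y)$} has length $nT/3$ and $\sqrt{C/L}=Y$. For time dependence $e^{st}$ with $\Re s>-\delta$ put
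  \begin{equation*}
    x=(s+\delta)T/3 .
  \end{equation*}
  If the ends of such a line have voltages $V^0$ and $V^\ell$, the current entering at the first end is $Y(V^0\coth nx-V^\ell/\sinh nx)$. An \emph{open} line, ending in a junction of degree one, has admittance $Y\tanh nx$. All these expressions have period $3j\omega$ in $s$. We will also use the following observation.
  \begin{equation}
    \label{eq:signs}
    \parbox{0.8\textwidth}{If $\Re x>0$ and $\Im x=\pm2\pi/3$, then $\tanh x$ and $\tanh2x$ have positive real parts and nonzero imaginary parts of opposite signs.}
  \end{equation}
  It follows from $\tanh(\alpha+j\psi)=(\sinh2\alpha+j\sin2\psi)/(\cosh2\alpha+\cos2\psi)$.

  \emph{Step 1: Three phases from one slack bus.} Let $H_n=n\coth nx-\coth x$. Then $H_1=0$, and $H_2=\tanh x$ is the admittance of an open line of type $(1,1)$. Further, $H_3=8\tanh x/(3+\tanh^2x)$ is the admittance of a line of type $(1,2)$ followed by an open line of type $(1,\frac23)$.

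  Take positive weights $\vartheta_1,\vartheta_2,\vartheta_3$ with sum $1$. Connect a PQ node to the slack bus by three lines of types $(n,n\vartheta_n)$, and attach the admittances $(1-\vartheta_2)H_2$ and $(1-\vartheta_3)H_3$ to the node. The current from the node into this \emph{feeder} is
  \begin{equation*}
    (\coth x+H_2+H_3)\,V_k-\Big(\sum_{n=1}^3\frac{n\vartheta_n}{\sinh nx}\Big)\hat V .
  \end{equation*}
  The first coefficient does not depend on the weights. At $s=j\omega$ the numbers $n/\sinh nx$, $n=1,2,3$, lie in the open third quadrant, in the open second quadrant and on the positive real axis. Their convex hull contains a neighborhood of $0$. So we can choose the weights at node $k$ such that the second coefficient equals $\gamma\rho^k$ at $s=j\omega$, with some $\gamma>0$.

  By \eqref{eq:signs}, one more open line, the same at each node, makes the first coefficient real at $s=j\omega$. We call the resulting coefficient $y_f(s)$. It satisfies $y_f(j\omega)>0$ by \eqref{eq:balance}.

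  \emph{Step 2: The networks.} Multiply all values $Y$ in the feeders by $p_0>0$. Join each PQ node to a central junction by a line of type $(3,1)$. Attach open lines of types $(1,3p_1)$ and $(2,3p_2)$ to this junction, where $p=(p_1,p_2)\in(0,\infty)^2$. Finally multiply all values $Y$ in the network by $\lambda>0$.

  For $\hat V=0$, the voltages $(\rho^{mk})_k$ at the PQ nodes produce the currents $(y_m\rho^{mk})_k$, where $m$ is taken modulo $3$. The central voltage vanishes for $m=1,2$. For $m=0$ it follows from Kirchhoff's law. We obtain
  \begin{equation}
    \label{eq:modes}
    \begin{gathered}
      y_1=y_2=\lambda(p_0y_f+\coth3x),\qquad y_0=y_1-\frac{\lambda}{\sinh^23x\,(\coth3x+y_c)},\\
      y_c=p_1\tanh x+p_2\tanh2x .
    \end{gathered}
  \end{equation}
  As in \eqref{eq:balance}, $\Re y_m>0$ for $\Re s>-\delta$. Only $y_0$ depends on $p$.

  In the rest of this step and in the next one, $s=j\omega$. Then $3x=\delta T+2\pi j$ and $y_1>0$. By \eqref{eq:signs} the map $p\mapsto y_0$ is injective, and $y_0$ is real exactly on one ray $\mathscr R\subset(0,\infty)^2$. As $p_0\to0$ and $p\to0$ along $\mathscr R$, the ratio $y_0/y_1$ tends to $\tanh^2\delta T$. We fix $p_0$ and $p^*\in\mathscr R$ such that $y_0/y_1=\chi^2$ at $p^*$, with $0<\chi<\min(1,\delta T)$.

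  Let $I=\overline{S/V}$ and write $I/V=\kappa e^{j\psi}$ with $\kappa>0$. We choose $\lambda$ such that $\chi y_1=\kappa$. Then
  \begin{equation}
    \label{eq:critical}
    \kappa<y_1,\qquad\text{and}\qquad y_0y_1=\kappa^2\ \text{ if and only if }\ p=p^* .
  \end{equation}
  We choose $\hat V$ such that $J:=\lambda p_0\gamma\hat V$ equals $y_1V-I$, which is nonzero. Then $V_k=\rho^kV$ and $I_k=\rho^kI$ solve the powerflow equations for every $p$. Fix $r_0>0$ such that the closed disc of radius $2r_0$ around $p^*$ lies in $(0,\infty)^2$. Our family is given by
  \begin{equation*}
    r_0\leq|p-p^*|\leq2r_0,\qquad p\notin\mathscr R .
  \end{equation*}

  \emph{Step 3: Proof of (ii).} For $0\leq\kappa'<y_1$ put $V'=J/(y_1-\kappa'e^{j\psi})$ and $I'=\kappa'e^{j\psi}V'$. Then $\rho^kV'$ and $\rho^kI'$ solve the powerflow equations for a power $S'$ that is a nonnegative multiple of $S$, with
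  \begin{equation*}
    |S'|=\frac{\kappa'|J|^2}{y_1^2-2y_1\kappa'\cos\psi+\kappa'^2}.
  \end{equation*}
  This is strictly increasing in $\kappa'$, and $\kappa'=0$ is the no-load state. As $\kappa'\to y_1$, the ratio $|S'|/|S|$ tends to
  \begin{equation*}
    1+\frac{(1-\chi)^2}{2\chi(1-\cos\psi)}\geq\frac{(1+\chi)^2}{4\chi}>\max\Big(1,\frac1{4\delta T}\Big),
  \end{equation*}
  where the left side is infinite if $\cos\psi=1$.

  A voltage perturbation $\tilde V_k=\sum_mw_m\rho^{mk}$ has the currents $\tilde I_k=\sum_my_mw_m\rho^{mk}$. It lies in the kernel of the Jacobian if and only if $\tilde I_k=-(I'/\overline{V'})\rho^{2k}\overline{\tilde V_k}$, that is
  \begin{equation*}
    y_mw_m=-(I'/\overline{V'})\,\overline{w_{2-m}},\qquad m=0,1,2 .
  \end{equation*}
  Since $\kappa'<y_1$, we get $w_1=0$. The other two equations have a nonzero solution exactly if $y_0y_1=\kappa'^2$. For $p\notin\mathscr R$ this never happens, because $y_0$ is not real. So the whole branch is regular. By \eqref{eq:critical}, the solution with $\kappa'=\kappa$ is regular on the whole closed annulus. Compactness gives $\sigma\geq\sigma_0>0$.

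  \emph{Step 4: Floquet solutions.} Let $f_z,f_b,g_z,g_b$ be the derivatives of the law along $z(t;V)$. They are continuous and $T$-periodic. The linearization at node $k$ has the same coefficients, shifted by $kT/3$. We look for perturbations at node $k$ of the form
  \begin{equation}
    \label{eq:ansatz}
    \rho^ke^{st}\,(\tilde z,\tilde a,\tilde b)(t+kT/3),\qquad\Re s\geq0,
  \end{equation}
  with complex $T$-periodic functions $\tilde z,\tilde a,\tilde b$.

  The $l$th harmonic of $\tilde a$ enters the network with frequency $s+jl\omega$ and spatial pattern $\rho^{(l+1)k}$. In every circuit it is reflected with the factor $(1-y)/(1+y)$, where $y=y_{l+1}(s+jl\omega)$. The admittance $y_0$ occurs only for $l\equiv-1\pmod3$. By periodicity all these harmonics have the \emph{same} factor
  \begin{equation*}
    \mu(s,p)=\frac{1-y_0(s-j\omega)}{1+y_0(s-j\omega)} .
  \end{equation*}
  Hence $\tilde b=\mathcal M(s,\mu)\tilde a$ with a Fourier multiplier that takes three values. One is $\mu$, and the other two are independent of $p$ and have modulus less than $1$. We regard $\mu$ as an independent variable in the open unit disc, so that $\|\mathcal M\|<1$ on $L^2$. Eliminating $\tilde a=g_z\tilde z+g_b\mathcal M\tilde a$, we arrive at $\cK(s,\mu)\tilde z=0$ with
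  \begin{equation*}
    \cK(s,\mu)=\frac d{dt}+s-f_z-f_b\mathcal M(1-g_b\mathcal M)^{-1}g_z\ :\ H^1_{\mathrm{per}}\to L^2_{\mathrm{per}} .
  \end{equation*}
  This operator differs from $\frac d{dt}+1$ by a compact one. So it is Fredholm of index zero, and it is holomorphic in $s$ and $\mu$.

  If $\cK(s,\mu(s,p))$ is singular, then \eqref{eq:ansatz} with $\tilde z\neq0$ does not tend to zero. The waves on the lines are obtained from $\tilde a$ by multipliers that are periodic in $l$ and hence bounded. They give a solution of finite energy, and its real or imaginary part proves (iii). It thus suffices to find such a pair $(s,p)$ with $\Re s\geq0$ and $p$ in the family. We need three properties.
  \begin{enumerate}[label=(\alph*)]
  \item \emph{$\cK(0,\mu(0,p^*))$ is singular.} By Step~3, the Jacobian at $p^*$ has a kernel vector $\tilde V_k=w_0+w_2\rho^{2k}\not\equiv0$. Differentiating $z(t+kT/3;V+\xi\rho^{-k}\tilde V_k)$ at $\xi=0$ gives a $T$-periodic solution of the linearized problem. The map $(\phi_k(t))_k\mapsto(\phi_{k+1}(t-T/3))_k$ acts on the nodal values of such solutions and has order three. Its eigenvectors for the eigenvalue $\rho$ are of the form \eqref{eq:ansatz} with $s=0$. The projection of our solution to this eigenspace has the voltage $\frac12(w_2\rho^{2k}e^{j\omega t}+\overline{w_0}e^{-j\omega t})\not\equiv0$ in the first circuit. Its component $\tilde z$ is nonzero, since $\tilde z=0$ would force $\tilde a=\tilde b=0$.
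  \item \emph{$\cK(s,\mu(s,p))$ is invertible for large real $s$, uniformly for $|p-p^*|\leq2r_0$.} As $s\to\infty$, the admittances $y_m(s+jl\omega)$ converge uniformly to a positive number. Thus $\|\mathcal M\|$ stays away from $1$, and $\cK-\frac d{dt}-s$ is uniformly bounded on $L^2$. On the other hand $\|(\frac d{dt}+s)^{-1}\|\leq1/s$ on $L^2$.
  \item \emph{For real $s\geq0$ the map $p\mapsto\mu(s,p)$ is injective and open, with an inverse that is continuous in $(s,\mu)$.} By \eqref{eq:signs} and \eqref{eq:modes} it is a real linear isomorphism $\bR^2\to\bC$ followed by a M\"obius map, and both depend continuously on $s$.
  \end{enumerate}

  \emph{Step 5: A maximum principle.} If for some $s\geq0$ the operator $\cK(s,\mu)$ is singular for all $\mu$, then every $p$ will do. So assume that this is not the case. By Lemma~\ref{lem:fredholm} and (c), $\cK(0,\mu(0,p))$ is singular for only finitely many $p$ with $|p-p^*|\leq2r_0$. Choose a closed disc $\mathscr D$ around $p^*$, with radius between $r_0$ and $2r_0$, whose boundary avoids these points.

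  By (a) and (b), the set of $(s,p)\in[0,\infty)\times\mathscr D$ for which $\cK(s,\mu(s,p))$ is singular is nonempty and compact. Take a point $(s',p')$ in it with maximal $s'$. Suppose $p'$ were an interior point of $\mathscr D$. For $s$ slightly larger than $s'$, Lemma~\ref{lem:fredholm} gives a singular point of $\cK(s,\cdot)$ close to $\mu(s',p')$. By (c) it equals $\mu(s,p)$ for some $p\in\mathscr D$, which contradicts the maximality. So $p'\in\partial\mathscr D$, and then $s'>0$ by the choice of $\mathscr D$.

  Finally we apply Lemma~\ref{lem:fredholm} to $s\mapsto\cK(s,\mu(s,p))$ on $\Re s>0$, which is possible by (b). For all $p$ near $p'$ there is a singular $s$ with $\Re s>0$. Since $\mathscr R$ meets $\partial\mathscr D$ in only two points, we can take $p\in\partial\mathscr D\setminus\mathscr R$. This $p$ belongs to the family.
\end{proof}

\begin{remark}
  For $\delta=1\,\mathrm s^{-1}$ at $50\,\mathrm{Hz}$, the load in Theorem~\ref{thm:noclock} can be increased more than twelvefold before the branch ends. The networks themselves are artificial, with very long lines and phase differences of $120^\circ$. The theorem shows that a stability guarantee for laws of the form \eqref{CF} needs assumptions on the network beyond those in (i) and (ii). It does not say that such laws fail on typical grids.
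\end{remark}

\section{Summary and future work}
\label{sec:summary}

With a common clock, PQ and PV data can be imposed on the Telegrapher's equations by local coupling conditions. On three-phase lines one smooth law makes all regular powerflow solutions of all $\delta$-networks locally exponentially stable. On a single circuit a sampled law does so for $\sigma\geq\sigma_0$, and random restarts give almost sure convergence from every initial state if a solution exists. Laws of the clock-free form \eqref{CF} cannot even stabilize all high-voltage solutions.

These are results about what is possible in the model. The gain $\eps$ is far from optimized, we give no bound on the time needed by the restarts, and the nodes are ideal sources without current limits. Such limits would have to be included in a practical design. It also remains open whether one law can make all regular solutions exponentially stable on a single circuit, and which classes of networks admit a common clock-free law.

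\end{document}
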